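# A SHARP THRESHOLD FOR CONVERGENCE OF THE VISCOSITY-TYPE APPROXIMATION METHOD IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong and Yao proved, in finite dimensions, that the cluster points of their *viscosity-type approximation* algorithm are efficient solutions of a convex vector optimization problem. We study convergence of the *whole sequence*. It is governed by a number $\rho$, computed from the two parameter sequences of the algorithm, and by the constant $r$ that bounds the weights away from the boundary of the polar cone. Suppose that the decision space is a Hilbert space, that the viscosity term is a squared norm, and that some point dominates all the iterates, which is necessary for convergence. If $\rho<r$, the iterates converge strongly to the efficient solution of least norm among those dominating them, and the error in the objective is of smaller order than the viscosity parameter. If $\rho>r$, $r<1$ and the viscosity parameters are nonincreasing, both conclusions fail for some problem with three variables and two objectives. For such parameters and two objectives, convergence is guaranteed if and only if $\rho\le r$. The positive results are proved in reflexive Banach spaces for a wider class of viscosity terms.

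## 1. INTRODUCTION

This paper determines when the *viscosity-type approximation* algorithm of Chuong and Yao [8] converges to a single *efficient solution* of a convex vector optimization problem, and which solution it selects.

Let $X$ be a reflexive real Banach space, let $Y$ be a real Banach space, and let $C\subset Y$ be a pointed closed convex cone with $C\neq\{0\}$. We write $y\preceq y'$ when $y'-y\in C$. Given a $C$-convex mapping $F\colon X\to Y\cup\{+\infty_C\}$, we consider the problem

$$\min{}_C\{F(x)\mid x\in X\}. \tag{1.1}$$

A point $\bar x\in\operatorname{dom}F$ is an *efficient solution* of (1.1) if $F(x)\preceq F(\bar x)$ implies $F(x)=F(\bar x)$.

The algorithm uses a viscosity mapping $G$ and two sequences

$$\alpha_n>0,\quad \alpha_n\to0,\qquad \beta_n\in[0,1],\quad\beta_n\to0. \tag{1.2}$$

At the iterate $x_n$ it minimizes a weighted scalarization of $F+\alpha_nG$ over $\Omega_n=\{x\mid F(x)\preceq F(x_n)\}$. With $z_n$ the minimizer, it puts $x_{n+1}=(1-\beta_n)z_n+\beta_nx_n$. The weights may vary freely in a restricted polar cone $K_r$, where $r\in(0,1]$.

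We first review the closest work. The selection of a minimizer by a vanishing viscosity term is classical for scalar problems; see Attouch [1]. The constraint sets $\Omega_n$ and the cones $K_r$ come from the vector proximal method of Bonnel, Iusem and Svaiter [2], whose iterates converge *weakly* in Hilbert spaces under a completeness assumption. Hybrid proximal methods for efficient solutions were developed in [7].

A viscosity method for finite dimensional problems ordered by the nonnegative orthant was studied by Chen [5]. As reported in [8], that method uses a stricter class of viscosity functions and converges, under its own hypotheses, to a *weakly* efficient solution. Chuong and Yao [8, Theorem 3.4] treated *efficient* solutions and general cones in finite dimensions. They proved that, unless the algorithm stops, every *cluster point* is efficient. The Tikhonov-type method of [6] has a conclusion of the same kind.

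More recently, Boţ and Sonntag [3] studied a continuous-time inertial system with Tikhonov regularization for finitely many smooth convex objectives. In some parameter regimes they obtain strong convergence to a *weakly* efficient point. Their analysis assumes continuity of a minimal norm solution map, without which regularization paths can oscillate. No such assumption is made below.

The theorem of [8] leaves open whether the iterates converge. We show that this depends on the number

$$\rho:=\inf\Big\{q>0\ \Big|\ \sup_{1\le k\le n}\ \prod_{j=k}^{n}\frac{\gamma_j}{q}<+\infty\Big\},\qquad\text{where}\quad \gamma_n:=\beta_n\frac{\alpha_{n-1}}{\alpha_n} \tag{1.3}$$

and $\inf\emptyset=+\infty$. Put $\Omega_*:=\bigcap_n\Omega_n$. For a Hilbert space $X$ and $G(x)=\frac12\|x\|^2e$ with $e\in C\setminus\{0\}$, our results are as follows.

1. If $\rho<r$ and $\Omega_*\ne\emptyset$, then $x_n$ converges *strongly* to the element $p$ of least norm in $\Omega_*$. This point is efficient, and $\|F(x_{n+1})-F(p)\|=o(\alpha_n)$. If $\Omega_*=\emptyset$, then $\|x_n\|\to\infty$; the assumptions of [8] exclude this case.
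2. If $\dim Y=2$ and $\Omega_*\neq\emptyset$, strong convergence persists in the critical case $\rho=r<1$.
3. Let $r<1$. For *every* pair of sequences (1.2) with $\{\alpha_n\}$ nonincreasing and $\rho>r$, the algorithm has a divergent run on a problem with $X=\mathbb R^3$ and $\dim Y=2$ that satisfies all the assumptions of [8].

For instance, $\rho=0$ for every choice of $\beta_n\to0$ if $\alpha_n=(n+1)^{-a}$ with $a>0$, or if $\alpha_n=c^n$ with $0<c<1$. We do not decide the case $\rho=r$ when $\dim Y\ge3$, and we do not claim necessity for nonmonotone $\{\alpha_n\}$.

Section 2 collects definitions and three lemmas. Section 3 describes the algorithm and proves the convergence theorem. Section 4 shows that the threshold is sharp.

## 2. PRELIMINARIES

We denote weak convergence by $\rightharpoonup$. A *weak cluster point* is the weak limit of a subsequence. For $t\in\mathbb R$ we put $t^-=\max\{-t,0\}$. The *positive polar* of $C$ is

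$$C^+:=\{h\in Y^*\mid\langle y,h\rangle\ge0\ \text{ for all }y\in C\},$$

and we set $\langle+\infty_C,h\rangle=+\infty$ for $h\in C^+\setminus\{0\}$.

Let $T\colon X\to Y\cup\{+\infty_C\}$. It is *proper* if $\operatorname{dom}T:=\{x\mid T(x)\in Y\}$ is nonempty. It is *$C$-convex* if

$$T((1-\lambda)x+\lambda x')\preceq(1-\lambda)T(x)+\lambda T(x')\quad\text{for all }x,x'\in\operatorname{dom}T,\ \lambda\in[0,1].$$

It is *positively lower semicontinuous* if $\langle T(\cdot),h\rangle$ is lower semicontinuous (l.s.c.) for every $h\in C^+\setminus\{0\}$.

Following [2, 8], for $r\in(0,1]$ we consider the *restricted polar* and its unit vectors,

$$K_r:=\{h\in Y^*\mid\langle y,h\rangle\ge r\|y\|\,\|h\|\ \text{ for all }y\in C\},\qquad S_r:=\{h\in K_r\mid\|h\|=1\}.$$

A point is *$r$-properly efficient* for $T$ on a set $\Omega$ if it minimizes $\langle T(\cdot),h\rangle$ over $\Omega$ for some $h\in K_r\setminus\{0\}$.

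Our *standing assumptions* are the following:

- the sequences $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy (1.2);
- $r\in(0,1]$ is such that $S_r\ne\emptyset$ (such an $r$ always exists when $\dim Y<\infty$; see [8, Section 2]);
- $F\colon X\to Y\cup\{+\infty_C\}$ and $G\colon X\to C\cup\{+\infty_C\}$ are proper, $C$-convex and positively l.s.c.

By definition,

$$r\|y\|\le\langle y,h\rangle\le\|y\|\quad\text{for all }y\in C,\ h\in S_r. \tag{2.1}$$

In particular, $0\preceq y\preceq y'$ implies $\|y\|\le\|y'\|/r$.

A function $g\colon X\to[0,+\infty]$ has the *Kadec property* if $z_n\rightharpoonup z$ and $g(z_n)\to g(z)<+\infty$ imply $\|z_n-z\|\to0$. Every function on a finite dimensional space has this property, and so does $\frac12\|\cdot-\hat x\|^2$ on a Hilbert space.

**Lemma 2.1.** *Let $T$ be $C$-convex and positively l.s.c. If $z_n\rightharpoonup z$, $T(z_n)\preceq y_n$ and $y_n\to y$ in $Y$, then $T(z)\preceq y$. In particular, the sets $\{x\mid T(x)\preceq y\}$ are closed and convex.*

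*Proof.* For $h\in C^+\setminus\{0\}$ the function $\langle T(\cdot),h\rangle$ is convex and l.s.c., hence weakly l.s.c. Thus $\langle T(z),h\rangle\le\langle y,h\rangle$. It follows that $z\in\operatorname{dom}T$ and, by the separation theorem, that $y-T(z)\in C$. ∎

When $\{\gamma_n\}$ is bounded, $\rho$ is the spectral radius of the weighted shift on $\ell^2$ with weights $\gamma_n$ (see [10]), but we use only the definition (1.3). It gives

$$\liminf_{n\to\infty}\gamma_n\le\rho\le\limsup_{n\to\infty}\gamma_n,$$

and $\rho=+\infty$ if $\{\gamma_n\}$ is unbounded. The next two lemmas describe the two sides of $\rho$.

**Lemma 2.2.** *Let $\rho<\kappa<+\infty$, $d_n\ge0$ and $0\le\varepsilon_n\to0$. If*

$$\kappa\,d_{n+1}\le\beta_nd_n+\alpha_n\varepsilon_n$$

*for all large $n$, then $d_{n+1}=o(\alpha_n)$ and $\beta_nd_n=o(\alpha_n)$.*

*Proof.* Put $E_n=d_n/\alpha_{n-1}$. There is $N\ge1$ such that $\kappa E_{n+1}\le\gamma_nE_n+\varepsilon_n$ for $n\ge N$. Fix $q\in(\rho,\kappa)$ and choose $M\ge1$ with $\prod_{j=k}^n\gamma_j\le Mq^{n-k+1}$ for all $1\le k\le n$. Iterating, we get

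$$E_{n+1}\le M\Big(\frac q\kappa\Big)^{n-N+1}E_N+\frac M\kappa\sum_{k=N}^n\Big(\frac q\kappa\Big)^{n-k}\varepsilon_k\longrightarrow0 .$$

Finally, $\beta_nd_n/\alpha_n=\gamma_nE_n\le MqE_n\to0$. ∎

**Lemma 2.3.** *Let $0<q<\rho$. For every integer $N\ge0$ and every $P>1$ there are integers $n\ge k>N$ such that*

$$\prod_{j=k}^n\frac{\gamma_j}q\ge P,\qquad\gamma_k\ge q,\qquad\gamma_n\ge q .$$

*Proof.* The products in (1.3) are unbounded. Since only finitely many intervals of indices lie in $[1,N]$, the products over intervals in $(N,\infty)$ are unbounded too. Take a shortest such interval $[k,n]$ whose product is at least $P$. If $k=n$, we are done. Otherwise, an end factor smaller than $1$ could be deleted, contrary to minimality. ∎

## 3. CONVERGENCE OF THE VISCOSITY-TYPE APPROXIMATION ALGORITHM

The algorithm of [8], called VTA, reads as follows when its weights are displayed.

**Initialization:** Take $x_0\in\operatorname{dom}F$.

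**Iterative step:** Given $x_n$, put $\Omega_n=\{x\in X\mid F(x)\preceq F(x_n)\}$, take any $h_n\in S_r$, and compute

$$z_n\in\operatorname{argmin}\{\langle F(x)+\alpha_nG(x),h_n\rangle\mid x\in\Omega_n\}, \tag{3.1}$$

$$x_{n+1}=(1-\beta_n)z_n+\beta_nx_n. \tag{3.2}$$

In [8] the sequence is frozen as soon as an iterate is efficient. We omit this test. A run of the original algorithm is either eventually constant at an efficient solution or a run in the above sense.

Recall that $\Omega_*=\bigcap_n\Omega_n$. We use one assumption on the viscosity mapping and one on the parameters.

**(V)** $\Omega_0\subset\operatorname{dom}G$, and either $\Omega_0$ is bounded or $\|G(x)\|/\|x\|\to\infty$ as $\|x\|\to\infty$ in $\Omega_0$.

**(T)** Either $\rho<r$, or $\dim Y=2$ and $\rho=r<1$.

**Theorem 3.4.** *Let the standing assumptions and* **(V)** *hold.*

(i) *VTA is well defined for every choice of the weights $h_n\in S_r$.*

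(ii) *If $\Omega_*=\emptyset$, then $\|x_n\|\to\infty$. If $\Omega_*\ne\emptyset$, then $\Omega_*$ consists of efficient solutions of* (1.1) *and contains every weak cluster point of $\{x_n\}$. In this case $F$ takes a single value $\bar y$ on $\Omega_*$, and $\|F(x_{n+1})-\bar y\|=O(\alpha_n+\beta_n)$.*

(iii) *Suppose that $\Omega_*\neq\emptyset$, that* **(T)** *holds, and that $G(\Omega_0)$ lies in a finite dimensional subspace of $Y$. Then $\{x_n\}$ is bounded, and each of its weak cluster points is $r$-properly efficient for $G$ on $\Omega_*$. If $\rho<r$, then also*

$$\|F(x_{n+1})-\bar y\|=o(\alpha_n).$$

(iv) *Suppose that $\Omega_*\neq\emptyset$, that* **(T)** *holds, and that $G=g(\cdot)e$, where $e\in C\setminus\{0\}$ and $g$ is strictly convex on $\Omega_0$. Then $g$ has a unique minimizer $p$ on $\Omega_*$, and $x_n\rightharpoonup p$. If $g$ has the Kadec property, then $\|x_n-p\|\to0$.*

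*Proof.* The argument has *six steps*.

**Step 1:** *Existence and monotonicity of the iterates.* Suppose that $x_n\in\Omega_0$. By Lemma 2.1, $\Omega_n$ is a closed convex subset of $\Omega_0$, and it contains $x_n$. The function minimized in (3.1) is convex, l.s.c. and finite on $\Omega_n$. If $\Omega_n$ is unbounded, this function is coercive on $\Omega_n$ by **(V)**, because $\langle F(\cdot),h_n\rangle$ has a continuous affine minorant and $\langle G(x),h_n\rangle\ge r\|G(x)\|$. Since $X$ is reflexive, $z_n$ exists. By $C$-convexity,

$$F(x_{n+1})\preceq(1-\beta_n)F(z_n)+\beta_nF(x_n)\preceq F(x_n). \tag{3.3}$$

Hence $x_{n+1}\in\Omega_{n+1}\subset\Omega_n$, and (i) follows by induction.

The weakly closed set $\Omega_n$ contains $x_m$ and $z_m$ for all $m\ge n$. So every weak cluster point of $\{x_n\}$ or $\{z_n\}$ lies in $\Omega_*$. If $\Omega_*=\emptyset$, reflexivity shows that $\{x_n\}$ has no bounded subsequence. From now on let $\Omega_*\ne\emptyset$.

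**Step 2:** *Efficiency.* Fix $x\in\Omega_*$ and put

$$u_n=F(x_n)-F(x),\qquad v_n=F(z_n)-F(x).$$

Then $v_n\preceq u_n$, and (3.3) gives

$$0\preceq u_{n+1}\preceq(1-\beta_n)v_n+\beta_nu_n\preceq u_n. \tag{3.4}$$

Since $x$ is feasible in (3.1),

$$\langle v_n,h_n\rangle+\alpha_n\langle G(z_n),h_n\rangle\le\alpha_n\langle G(x),h_n\rangle. \tag{3.5}$$

As $G(z_n)\in C$, relations (2.1), (3.4) and (3.5) yield

$$r\|u_{n+1}\|\le\alpha_n\|G(x)\|+\beta_n\|u_0\|/r .$$

Thus $F(x)=\lim_nF(x_n)=:\bar y$ for every $x\in\Omega_*$, with the rate stated in (ii). In particular, $u_n$ and $v_n$ do not depend on $x$. If $F(x')\preceq\bar y$, then $x'\in\Omega_*$ and so $F(x')=\bar y$. This proves (ii).

**Step 3:** *A lower estimate for the viscosity term.* From now on the hypotheses of (iii) are in force; they are implied by those of (iv). Define

$$\Delta_n:=\langle G(z_n),h_n\rangle-\inf_{x\in\Omega_*}\langle G(x),h_n\rangle .$$

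The infima are nonnegative and bounded in $n$. From (3.5) and (3.4) we obtain

$$\langle v_n,h_n\rangle\le-\alpha_n\Delta_n, \tag{3.6}$$

$$0\le\langle u_{n+1},h_n\rangle\le\beta_n\langle u_n,h_n\rangle-(1-\beta_n)\alpha_n\Delta_n. \tag{3.7}$$

Consider a subsequence along which $\Delta_n$ is bounded above. Along it, $G(z_n)$ is bounded by (2.1), and $z_n$ is bounded by **(V)**. The vectors $G(z_n)$ lie in a finite dimensional space. By Step 1 and Lemma 2.1, there is therefore a further subsequence along which

$$z_n\rightharpoonup\bar z\in\Omega_*,\qquad G(z_n)\to\bar w,\qquad G(\bar z)\preceq\bar w. \tag{3.8}$$

Along this subsequence, $\Delta_n\ge\langle G(z_n)-G(\bar z),h_n\rangle\ge-\|G(z_n)-\bar w\|\to0$. So no subsequence of $\{\Delta_n\}$ stays below a negative constant, that is,

$$\Delta_n^-\to0. \tag{3.9}$$

On the other hand, (3.7) gives $(1-\beta_n)\Delta_n\le\beta_n\|u_n\|/\alpha_n$. Consequently,

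$$\beta_n\|u_n\|=o(\alpha_n)\quad\Longrightarrow\quad\Delta_n\to0. \tag{3.10}$$

**Step 4:** *Proof that $\Delta_n\to0$ when $\rho<r$.* By (2.1) and (3.7),

$$r\|u_{n+1}\|\le\beta_n\|u_n\|+\alpha_n\Delta_n^- .$$

In view of (3.9), Lemma 2.2 applies with $\kappa=r$. It gives $\|u_{n+1}\|=o(\alpha_n)$, which is the rate in (iii). It also gives $\beta_n\|u_n\|=o(\alpha_n)$, so $\Delta_n\to0$ by (3.10).

**Step 5:** *Proof that $\Delta_n\to0$ when $\dim Y=2$ and $\rho=r<1$.* If $\langle v_n,h_n\rangle\ge0$ for all $n$, then $\Delta_n\le0$ by (3.6), and (3.9) finishes this step. Otherwise fix $m$ with $\langle v_m,h_m\rangle<0$. We use the point $z_m$ to improve the constant $r$ in Step 4.

Clearly $v_m\notin C$, and $v_m\notin-C$ by Step 2. Since $v_m=u_m-(u_m-v_m)\in C-C$, the cone $C$ is not a ray. Hence it is generated by two linearly independent unit vectors $e_1,e_2$. Write $y=y^{(1)}e_1+y^{(2)}e_2$ and $h^{(i)}=\langle e_i,h\rangle$. By (2.1), $h_n^{(i)}\in[r,1]$. After renumbering, $v_m=-be_1+ae_2$ with $a,b>0$, and

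$$b/a>h_m^{(2)}/h_m^{(1)}\ge r .$$

Fix $t$ with $r<t<\min\{b/a,1\}$, and define $\tilde h_n\in Y^*$ by

$$\tilde h_n^{(1)}=h_n^{(1)},\qquad\tilde h_n^{(2)}=\max\{h_n^{(2)},\,t\,h_n^{(1)}\}.$$

Put $\lambda_n=u_n^{(2)}/a$ and $\varepsilon_n=\Delta_n^-+\lambda_n\|G(z_m)\|$. Both sequences are nonnegative and tend to $0$. Let $n$ be so large that $\lambda_n\le1$ and $(1-\beta_n)b/a\ge t$. We claim that

$$\langle u_{n+1},\tilde h_n\rangle\le\beta_n\langle u_n,\tilde h_n\rangle+\alpha_n\varepsilon_n. \tag{3.11}$$

If $\tilde h_n=h_n$, this follows from (3.7). Suppose that $h_n^{(2)}<t\,h_n^{(1)}$. For $x\in\Omega_*$, the point $x'=(1-\lambda_n)x+\lambda_nz_m$ satisfies

$$F(x')-\bar y\preceq\lambda_nv_m\preceq u_n,\qquad G(x')\preceq G(x)+\lambda_nG(z_m).$$

So $x'\in\Omega_n$. Comparing $z_n$ with $x'$ in (3.1) and taking the infimum over $x$, we get

$$\langle v_n,h_n\rangle\le-u_n^{(2)}\Big(\frac ba\,h_n^{(1)}-h_n^{(2)}\Big)+\alpha_n\varepsilon_n .$$

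Now $(1-\beta_n)\big(\frac bah_n^{(1)}-h_n^{(2)}\big)\ge\tilde h_n^{(2)}-h_n^{(2)}>0$ and $u_n^{(2)}\ge u_{n+1}^{(2)}\ge0$. Therefore (3.4) gives

$$\langle u_{n+1},h_n\rangle\le\beta_n\langle u_n,h_n\rangle-u_{n+1}^{(2)}\big(\tilde h_n^{(2)}-h_n^{(2)}\big)+\alpha_n\varepsilon_n ,$$

and (3.11) follows because $\langle u_n,h_n\rangle\le\langle u_n,\tilde h_n\rangle$.

Put $\kappa=\sqrt{tr}\in(r,1)$, $\mu=\sqrt{t/r}>1$ and $d_n=u_n^{(1)}+\mu u_n^{(2)}\ge\|u_n\|$. Since $\tilde h_n^{(2)}/\tilde h_n^{(1)}\in[t,1/r]$, the ratio of the two numbers $\tilde h_n^{(2)}/\mu$ and $\tilde h_n^{(1)}$ lies in $[\kappa,1/\kappa]$. The smaller of them, say $\nu_n$, is at least $r/\mu$. Thus (3.11) implies $\nu_nd_{n+1}\le\beta_n\nu_nd_n/\kappa+\alpha_n\varepsilon_n$, whence

$$\kappa\,d_{n+1}\le\beta_nd_n+\alpha_n\,\mu\varepsilon_n/r .$$

As $\rho=r<\kappa$, Lemma 2.2 and (3.10) give $\Delta_n\to0$.

**Step 6:** *Identification of the limit.* Since $\Delta_n\to0$, the sequence $\{z_n\}$ is bounded by Step 3. So is $\{x_n\}$, because $x_n$ is a convex combination of $x_0,z_0,\dots,z_{n-1}$. Hence

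$$x_{n+1}-z_n=\beta_n(x_n-z_n)\to0, \tag{3.12}$$

and the two sequences have the same weak cluster points. Let $\bar z$ be one of them, and take a subsequence satisfying (3.8). For every $x\in\Omega_*$,

$$\langle G(\bar z)-G(x),h_n\rangle\le\|\bar w-G(z_n)\|+\Delta_n ,$$

and the right side tends to $0$ along this subsequence. By the Banach–Alaoglu theorem, a subnet of the corresponding weights converges weakly$^*$ to some $h$. We have $\|h\|\le1$ and $\langle y,h\rangle\ge r\|y\|$ on $C$, so $h\in K_r\setminus\{0\}$. Moreover, $\langle G(\bar z),h\rangle\le\langle G(x),h\rangle$ for all $x\in\Omega_*$. This proves (iii).

In the setting of (iv) we have $\langle e,h\rangle>0$, so every weak cluster point minimizes $g$ on $\Omega_*$. The minimizer $p$ is unique by strict convexity. Hence $z_n\rightharpoonup p$ and $x_n\rightharpoonup p$. Furthermore, $\Delta_n=\langle e,h_n\rangle\,(g(z_n)-g(p))$ and $\langle e,h_n\rangle\ge r\|e\|$, so $g(z_n)\to g(p)$. The Kadec property and (3.12) now give $\|x_n-p\|\to0$. ∎

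For the quadratic viscosity term, **(V)** and the conditions on $g$ hold automatically.

**Corollary 3.5.** *Under the standing assumptions, let $X$ be a Hilbert space and let $G(x)=\frac12\|x-\hat x\|^2e$, where $\hat x\in X$ and $e\in C\setminus\{0\}$. If* **(T)** *holds and $\Omega_*\ne\emptyset$, then $\{x_n\}$ converges strongly to the projection $p$ of $\hat x$ onto $\Omega_*$, and $p$ is efficient. If $\rho<r$, then also $\|F(x_{n+1})-F(p)\|=o(\alpha_n)$.*

**Remark 3.6.** By (ii), the condition $\Omega_*\ne\emptyset$ is necessary even for the existence of a weak cluster point, and it holds whenever $\Omega_0$ is bounded. It also follows from the completeness assumption of [2], which requires every sequence starting at $x_0$ with $C$-decreasing values of $F$ to be dominated by some point.

In [8] both spaces are finite dimensional, and the hypotheses include the following two.

**(A)** The set of $r$-properly efficient points of $F$ on $X$ is nonempty and bounded.

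**(B)** $\langle F(x_n)-F(z_n),h_n-h\rangle\to0$ for all bounded sequences $\{x_n\},\{z_n\}$ with $x_n-z_n\to0$ and all sequences $h_n\to h$ in $C^+$.

Under **(A)**, some function $\langle F(\cdot),h\rangle$ with $h\in S_r$ has a nonempty bounded set of minimizers. All its sublevel sets are then bounded [11, Corollary 8.7.1], and so is $\Omega_0$. Also, in [8] the set $\operatorname{dom}G$ is closed and convex, and Gâteaux differentiability at each of its points makes it open. Hence $\operatorname{dom}G=X$.

Thus **(V)** holds and $\Omega_*\neq\emptyset$ in the setting of [8]. Parts (i) and (ii) therefore contain [8, Theorem 3.4], although their proofs use neither **(B)** nor any continuity or differentiability. The condition on the range of $G$ in (iii) is automatic in that setting.

**Remark 3.7.** Part (iv) does not extend to all mappings $G$ with strongly convex components. Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $F(\xi,\zeta)=(\xi^2,\xi^2)$. Let the two components of $G$ be $(\xi-1)^2+\zeta^2\pm(\xi-1)\zeta$. Take $x_0=(1,0)$, $\beta_n=0$, $\{\alpha_n\}$ nonincreasing and $r=1/\sqrt{10}$, and let the weights alternate between $r(3,1)$ and $r(1,3)$. Then $\rho=0$, but

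$$x_{n+1}=\frac{\big(15\alpha_n,\ 4(-1)^n\big)}{16+15\alpha_n}$$

has the two cluster points $(0,\pm\frac14)$.

## 4. SHARPNESS OF THE THRESHOLD

We now show that divergence can occur above the threshold even for the quadratic viscosity term. We first prescribe the points $z_n$ and then build the problem from their convex hull. The constraint is removed by the standard exact penalization with the distance function (see [9]). Building convex counterexamples around a prescribed trajectory is a familiar strategy; see, e.g., [4].

**Theorem 4.8.** *Let $0<r<1$, and let $\{\alpha_n\},\{\beta_n\}$ satisfy* (1.2)*, with $\{\alpha_n\}$ nonincreasing and $\rho>r$. Then there exist a two-dimensional Hilbert space $Y$, a pointed closed convex cone $C\subset Y$, a vector $e\in\operatorname{int}C$, and a Lipschitz $C$-convex mapping $F\colon\mathbb R^3\to Y$ satisfying* **(A)** *and* **(B)***, such that some run of VTA with $G(x)=\frac12\|x\|^2e$ and weights in $S_r$ has the following properties:*

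(i) *$\Omega_*\ne\emptyset$ and no iterate is efficient;*

(ii) *$\{x_n\}$ has two distinct cluster points;*

(iii) *$\limsup_{n\to\infty}\|F(x_{n+1})-\bar y\|/\alpha_n=+\infty$, where $\bar y=\lim_nF(x_n)$.*

*Proof.* The argument has *six steps*. Points of the Euclidean space $\mathbb R^3$ are written $x=(\xi,\zeta,s)$.

**Step 1:** *Choice of constants.* Fix $q$ with $r<q<\min\{\rho,1\}$, and choose numbers $t_i$ with

$$\bar t:=\frac{1-r}{1+r}>t_1>t_2>\cdots>\underline t:=\frac{1-q}{1+q}.$$

For $i\ge1$ put

$$\pi_i=1-\frac{t_{i+1}}{t_i},\qquad\eta_i=\frac{\underline t}{t_i},\qquad\sigma_i=1-2^{-i},\qquad\delta_i=\sigma_{i+1}-\sigma_i=2^{-i-1}.$$

Then $0<\pi_i\le1-\eta_i$ and $\pi_i\to0$.

Let $n_0=-1$. By Lemma 2.3 we can choose successively integers $k_i,n_i$ with $n_{i-1}+1<k_i\le n_i$ and

$$\gamma_{k_i}\ge q,\qquad\gamma_{n_i}\ge q,\qquad\prod_{j=k_i}^{n_i}\frac{\gamma_j}q\ge\frac{32}{(1-q)\pi_i\delta_i}. \tag{4.1}$$

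We take each $k_i$ so large that, in addition,

$$\beta_m\le\frac{q\,\underline t\,\pi_i}8\ \ (m\ge k_i),\qquad2\alpha_0\alpha_{k_1-1}\le\bar t-t_1,\qquad2\alpha_{k_i-1}\le\alpha_{n_{i-1}}\ \ (i\ge2). \tag{4.2}$$

The definition of $\gamma_m$ then gives

$$\alpha_{k_i-1}\ge8\alpha_{k_i},\qquad\alpha_{n_i-1}\ge8\alpha_{n_i}. \tag{4.3}$$

The nonnegative integers are partitioned into the nonempty blocks

$$I_i=\{n_{i-1}+1,\dots,k_i-1\},\qquad J_i=\{k_i,\dots,n_i\}\qquad(i\ge1).$$

Put $\omega_i=\alpha_{k_i-1}/4$ and $c_i=\sum_{j\ge i}\omega_j\delta_j$. The numbers $c_i$ are positive and decrease to $0$, and $c_1\le\alpha_{k_1-1}$. For $m\in J_i$ define

$$a_{k_i}=\frac{\omega_i\delta_i}2,\qquad a_{m+1}=\frac{\beta_m}q\,a_m,\qquad b_m=\frac{1-q}{1-\beta_m}\,a_{m+1}.$$

By (4.2), $0\le b_m\le2\beta_ma_m/q\le\underline t\,\pi_ia_m/4$ and $a_{m+1}\le a_m$. Hence

$$b_m+b_m/\underline t\le\pi_ia_m\le\omega_i\delta_i\qquad(m\in J_i). \tag{4.4}$$

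Moreover, $a_{n_i+1}=\frac18\delta_i\alpha_{n_i}\prod_{j\in J_i}(\gamma_j/q)$, so (4.1) yields

$$\pi_i\,a_{n_i+1}\ge4\alpha_{n_i},\qquad\pi_i\,b_{n_i}\ge4\alpha_{n_i}. \tag{4.5}$$

**Step 2:** *The points $z_m$.* Let $w_i=(c_i,0,\sigma_i)$. For $m\in I_i$ put $\vartheta_m=0$ and $z_m=w_i$. For $m\in J_i$ put $\vartheta_m=(-1)^mt_i$ and

$$z_m=w_{i+1}+b_m\,(1,-1/\vartheta_m,0)+\chi_m\,(-2\alpha_m,0,1),$$

where $\chi_m=0$ for $m<n_i$ and $\chi_{n_i}=2-\sigma_{i+1}\in(1,2)$. Write $z_m=(\xi_m,\zeta_m,s_m)$. By (4.4) and (4.5),

$$0\le\xi_m\le c_i,\qquad|\zeta_m|\le c_i,\qquad\tfrac12\le s_m\le2\qquad(m\in I_i\cup J_i), \tag{4.6}$$

and $s_{n_i}=2$. Define

$$\lambda_m=1+\alpha_m\xi_m,\qquad\tau_m=\frac{\alpha_ms_m}{\lambda_m},\qquad\theta_m=\lambda_m\vartheta_m-\alpha_m\zeta_m .$$

Since $2\alpha_mc_1\le\bar t-t_1<1$ by (4.2), we have

$$1\le\lambda_m\le2,\qquad\alpha_m/4\le\tau_m\le2\alpha_m,\qquad|\theta_m|\le t_1+2\alpha_mc_1\le\bar t. \tag{4.7}$$

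Let $D$ be the closed convex hull of $\{z_m\mid m\ge0\}$. It is compact.

**Step 3:** *The point $z_m$ minimizes $\ell_m(x):=\xi+\vartheta_m\zeta+\tau_ms$ over $D$.* Fix $m$, and let $i\ge0$ be such that $m\in J_i\cup I_{i+1}$, where $J_0=\emptyset$. For $j\ge1$,

$$\ell_m(w_{j+1})-\ell_m(w_j)=\delta_j(\tau_m-\omega_j). \tag{4.8}$$

If $j\le i$, then $\tau_m\le2\alpha_{k_j}\le\omega_j$ by (4.3). If $j>i$, then $\tau_m\ge\alpha_{k_j-1}/4=\omega_j$. So $w_{i+1}$ minimizes $\ell_m$ among the points $w_j$.

For $l\in J_j$ we have

$$\ell_m(z_l)-\ell_m(w_{j+1})=b_l\Big(1-\frac{\vartheta_m}{\vartheta_l}\Big)+\chi_l(\tau_m-2\alpha_l). \tag{4.9}$$

If $m\in J_i$, taking $l=m$ shows that $\ell_m(z_m)\le\ell_m(w_{i+1})$. If $m\in I_{i+1}$, this holds with equality. It therefore suffices to show, for $l\in J_j$ with $l\ne m$, that $\ell_m(z_l)$ is at least $\ell_m(w_{j+1})$ or at least $\ell_m(w_j)$.

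*Case $m>n_j$.* Here $|\vartheta_m|\le t_{j+1}$. The right side of (4.9) is at least $\pi_jb_l-2\chi_l\alpha_l$, which is nonnegative by (4.5).

*Case $m\in J_j$.* The first term on the right of (4.9) is $0$ or $2b_l$. The second term vanishes unless $l=n_j$. In that event $m<n_j$, and $\tau_m\ge\alpha_{n_j-1}/4\ge2\alpha_{n_j}$ by (4.3). So both terms are nonnegative.

*Case $m<k_j$.* The second term is nonnegative for the same reason. If $\vartheta_m=0$, so is the first. Otherwise $j\ge2$ and $m\le n_{j-1}$, so $\tau_m\ge\alpha_{n_{j-1}}/4\ge2\omega_j$ by (4.2). Then (4.9), (4.4) and (4.8) give

$$\ell_m(z_l)\ge\ell_m(w_{j+1})-b_l/\underline t\ge\ell_m(w_{j+1})-\omega_j\delta_j\ge\ell_m(w_j).$$

**Step 4:** *The problem and the weights.* Let $Y=\mathbb R^2$ with the Hilbert norm $\|(\xi,\zeta)\|=(\xi^2+\bar t\zeta^2)^{1/2}$, and put

$$C=\{(\xi,\zeta)\mid\xi\ge|\zeta|\},\qquad e=(1,0),\qquad F(x)=(\xi,\zeta)+L\,d(x,D)\,e,$$

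where $L=4+4\alpha_0$ and $d(\cdot,D)$ is the Euclidean distance to $D$. The mapping $F$ is $C$-convex and Lipschitz, so **(B)** holds.

The nonzero elements of $C^+$ are the positive multiples of the functionals $h^\theta\colon(\xi,\zeta)\mapsto\xi+\theta\zeta$ with $|\theta|\le1$. The function $x\mapsto\xi+\theta\zeta$ is $\sqrt2$-Lipschitz, and $L>\sqrt2$. Hence $\langle F(\cdot),h^\theta\rangle$ attains its minimum, and does so only on $D$.

If $|\theta|\le\bar t$, then $\|h^\theta\|=(1+\theta^2/\bar t)^{1/2}\le(1+\bar t)^{1/2}$. For $y=(\xi,\zeta)\in C$ we also have $\|y\|\le(1+\bar t)^{1/2}\xi$. Therefore

$$\langle y,h^\theta\rangle\ge(1-\bar t)\xi\ge\frac{1-\bar t}{1+\bar t}\,\|y\|\,\|h^\theta\|=r\|y\|\,\|h^\theta\|.$$

By (4.7), $h_m:=h^{\theta_m}/\|h^{\theta_m}\|$ belongs to $S_r$. In particular $S_r\neq\emptyset$, and **(A)** holds by the previous paragraph.

Next, we have

$$\langle F(x)+\alpha_mG(x),h^{\theta_m}\rangle=\varphi_m(x)+L\,d(x,D),\qquad\varphi_m(x):=\xi+\theta_m\zeta+\frac{\alpha_m}2\|x\|^2 .$$

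The gradient $\nabla\varphi_m(z_m)=\lambda_m(1,\vartheta_m,\tau_m)$ has norm at most $L$. Let $x\in\mathbb R^3$ and let $x'$ be its projection onto $D$. Convexity and Step 3 give

$$\varphi_m(x)-\varphi_m(z_m)\ge\lambda_m\ell_m(x-z_m)\ge\lambda_m\ell_m(x-x')\ge-L\,d(x,D).$$

Thus $z_m$ minimizes $\langle F(\cdot)+\alpha_mG(\cdot),h_m\rangle$ over all of $\mathbb R^3$.

**Step 5:** *Feasibility of the points $z_m$.* Let $x_0=w_1$ and define $\{x_m\}$ by (3.2). All these points lie in $D$, where $F$ agrees with a linear map. Hence

$$F(x_{m+1})=(1-\beta_m)F(z_m)+\beta_mF(x_m). \tag{4.10}$$

By Step 4, this sequence is a run of VTA provided that $F(z_m)\preceq F(x_m)$ for all $m$. We prove this block by block, together with the relation

$$c_ie\preceq F(x_{n_{i-1}+1}). \tag{4.11}$$

For $i=1$, (4.11) is an equality. Suppose that it holds for some $i$. Since $F(z_m)=c_ie$ for $m\in I_i$, (4.10) gives $c_ie\preceq F(x_m)$ for $n_{i-1}<m\le k_i$. This settles the block $I_i$.

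For $k_i\le m\le n_i+1$ put $y_m=a_m(1,(-1)^m\eta_i)$. Then

$$\pi_ia_me\preceq y_m\preceq2a_me. \tag{4.12}$$

In particular, $c_{i+1}e+y_{k_i}\preceq c_ie\preceq F(x_{k_i})$. Since $(1-q)/t_i=(1+q)\eta_i$, we have for $m\in J_i$

$$\beta_my_m+(1-\beta_m)b_m\,(1,-1/\vartheta_m)=a_{m+1}\Big(1,\ (-1)^m\Big(q\eta_i-\frac{1-q}{t_i}\Big)\Big)=y_{m+1}.$$

Induction in (4.10) now yields

$$c_{i+1}e+y_m\preceq F(x_m)\quad(m\in J_i),\qquad c_{i+1}e+y_{n_i+1}-4\alpha_{n_i}e\preceq F(x_{n_i+1}). \tag{4.13}$$

For $m\in J_i$, relations (4.4), (4.12) and (4.13) give

$$F(z_m)\preceq c_{i+1}e+(b_m+b_m/\underline t)\,e\preceq c_{i+1}e+y_m\preceq F(x_m).$$

This settles the block $J_i$. Finally, (4.5), (4.12) and (4.13) give $c_{i+1}e\preceq F(x_{n_i+1})$, which is (4.11) for $i+1$.

**Step 6:** *Divergence.* The point $(0,0,1)=\lim_iw_i$ lies in $D$, and $F(0,0,1)=0$. By Step 5, $c_{i+1}e\preceq F(x_m)$ for $m\in I_i\cup J_i$. Hence $(0,0,1)\in\Omega_*$ and no iterate is efficient, which is (i). Theorem 3.4(ii) also gives $\bar y=0$.

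By (4.6), $z_{n_i}\to(0,0,2)$, whereas $z_{k_i-1}=w_i\to(0,0,1)$. Since $x_{m+1}-z_m=\beta_m(x_m-z_m)\to0$, both limits are cluster points of $\{x_m\}$. This is (ii).

By (4.13) and (4.5), the first coordinate of $F(x_{n_i+1})$ is at least $4\alpha_{n_i}(1/\pi_i-1)$. Since $\pi_i\to0$, (iii) follows. ∎

The data just constructed satisfy all the hypotheses of [8, Theorem 3.4], and by (i) the stopping test of [8] never applies. The change of variables $(\xi,\zeta)\mapsto(\xi+\zeta,\xi-\zeta)$ in $Y$ turns the example into an ordinary problem with two objectives ordered by $\mathbb R^2_+$, in which the ratio of the two weights stays in $[r,1/r]$.

Corollary 3.5 and Theorem 4.8 together give exact criteria.

**Corollary 4.9.** *Let $\{\alpha_n\},\{\beta_n\}$ satisfy* (1.2)*, with $\{\alpha_n\}$ nonincreasing. Consider all runs of VTA with these parameters for which the standing assumptions hold, $X$ is a Hilbert space, $G(x)=\frac12\|x\|^2e$ with $e\in C\setminus\{0\}$, and $\Omega_*\ne\emptyset$.*

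(i) *For fixed $r\in(0,1)$, all such runs with $\dim Y=2$ converge strongly if and only if $\rho\le r$.*

(ii) *All such runs, for all $Y$ and all $r\in(0,1]$, converge strongly if and only if $\rho=0$.*

**Example 4.10.**

(a) If $\alpha_{n-1}/\alpha_n$ is bounded, or if $\beta_n=O(\alpha_n)$, then $\gamma_n\to0$ and $\rho=0$.

(b) If $\alpha_n=1/n!$ and $\beta_n=c/(n+1)$ with $c\in[0,1]$, then $\rho=c$. In the setting of Corollary 4.9(i), convergence is guaranteed exactly when $c\le r$.

(c) Divergence does not require fast decay of $\alpha_n$. Let $N_j=2^{3^j}$ for $j\ge0$, $\alpha_0=\alpha_1=1$, $\alpha_n=1/N_j$ for $N_j\le n<N_{j+1}$, and $\beta_n=(n+1)^{-1/2}$. Then $n^{-1}\le\alpha_n\le n^{-1/3}$ for $n\ge1$. However, $\gamma_{N_j}=N_j^{2/3}(N_j+1)^{-1/2}$ for $j\ge1$, so $\rho=+\infty$ and Theorem 4.8 applies for every $r\in(0,1)$.

## REFERENCES

1. H. Attouch, Viscosity solutions of minimization problems, *SIAM J. Optim.*, **6** (1996), 769-806.

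2. H. Bonnel, A. N. Iusem and B. F. Svaiter, Proximal methods in vector optimization, *SIAM J. Optim.*, **15** (2005), 953-970.

3. R. I. Boţ and K. Sonntag, Inertial dynamics with vanishing Tikhonov regularization for multiobjective optimization, arXiv:2411.18422.

4. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553-603.

5. Z. Chen, Generalized viscosity approximation methods in multiobjective optimization problems, *Comput. Optim. Appl.*, **49** (2011), 179-192. (Cited in [8] as a manuscript by Z. Chen, K. Zhao and X. Liu.)

6. T. D. Chuong, Tikhonov-type regularization method for efficient solutions in vector optimization, *J. Comput. Appl. Math.*, **234** (2010), 761-766.

7. T. D. Chuong, B. S. Mordukhovich and J.-C. Yao, Hybrid approximate proximal algorithms for efficient solutions in vector optimization, *J. Nonlinear Convex Anal.*, **12** (2011), 257-286.

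8. T. D. Chuong and J.-C. Yao, Viscosity-type approximation method for efficient solutions in vector optimization, *Taiwanese J. Math.*, **14(6)** (2010), 2329-2342.

9. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

10. P. R. Halmos, *A Hilbert Space Problem Book*, 2nd ed., Springer, New York, 1982.

11. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
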